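# The Sample Complexity of Two-stage Stochastic Programming with Bounded Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample sizes in stochastic programming are often set by Hoeffding's inequality, which uses only the range $M-m$ of the recourse function. Zhang and Sen use such a rule, under equality constraints, in their stochastic conjugate subgradient algorithm. We determine how far a rule of this kind can be taken. The first-stage cost is convex, known and of unrestricted size. The recourse is convex, with values in $[m,M]$ and an unrestricted Lipschitz constant. We prove three results. (i) On every pointed polyhedron of dimension $r$, every method needs order $r(M-m)^2/\varepsilon^2$ scenarios to reach a small optimality gap $\varepsilon$, even when the second stage has one row. (ii) For every closed convex feasible set and every sample size, the minimax expected gap is given, up to absolute constants, by a Rademacher average of the affine functions that are nonnegative on the set. (iii) On a Euclidean trust region, equality constraints leave the Hoeffding count intact, while $k$ independent active bounds multiply it by order $k+1$. The upper bounds count scenarios and use an estimator that is not computationally efficient.

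## 1 Introduction

We consider the two-stage stochastic program
$$\min_{x\in X}\ f(x)=c(x)+\mathbb E[h(x,\omega)],\tag{1}$$
where $X\subseteq\mathbb R^{n_1}$ is nonempty, closed and convex, $c$ is a known convex cost, and $h(\cdot,\omega)$ is a convex recourse function. The main example is $X=\{x:Ax=b,\ x\ge0\}$ with
$$h(x,\omega)=\min\{d^Ty:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}.\tag{2}$$

Zhang and Sen [18] analyze their stochastic conjugate subgradient (SCS) algorithm under the assumption $m\le h\le M$. Their Theorem 1 states that, at fixed confidence, order $(M-m)^2/\varepsilon^2$ scenarios make the sample average approximation (SAA) accurate to $\varepsilon=\kappa\delta^2$ on a ball of radius $\delta$. This count does not involve the dimension, but it comes with two restrictions.

First, the proof takes $\kappa>4L/\delta$, where $L$ is a Lipschitz constant. The tolerance therefore exceeds the entire variation of $f$ on the ball. Second, the analysis covers $Ax=b$ and postpones $x\ge0$. A bounded convex function on an affine set is constant, so the range assumption has content only on a smaller set, such as the ball or the polyhedron.

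We ask what the range assumption gives when both restrictions are removed and any method may be used. Let $\mathcal E_N(X)$ be the smallest worst-case expected optimality gap attainable from $N$ scenarios, in units of $M-m$, with no bound on the size of $c$ or on $L$.

Call an affine function $s$ a *slack* if $s\ge0$ on $X$. With independent uniform signs $\sigma_i$, define the *slack width*
$$\Lambda_N(X)=\sup_{s_1,\dots,s_N}\mathbb E\sup\Big\{\sum_{i=1}^N\sigma_is_i(x):\ x\in X,\ \max_i s_i(x)\le1\Big\}.\tag{3}$$
The outer supremum is over slacks for which the inner set is nonempty. Our main result is that
$$\mathcal E_N(X)\asymp\Lambda_N(X)/N\qquad\text{for every }X\text{ and every }N,$$
where $\asymp$ hides absolute constants only. The lower bound uses a second stage with one row and two columns. Thus general convex recourse needs, up to a constant factor in the gap, no more data than a multi-product newsvendor problem on the same set.

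For $\{x:Ax=b,\ x\ge0\}$ with a strictly positive point, the number of scenarios needed for a small gap $\varepsilon$ is of order $(n_1-\operatorname{rank}A)(M-m)^2/\varepsilon^2$. This holds for every such $A$ and $b$. A dimension-free rule based on the range alone therefore cannot extend to inequality constraints.

We review earlier work in §2. The estimator is given in §3 and the hard instances in §4. In §5 we prove the lower bound for polyhedra and the general theorem. In §6 we evaluate the rate for several feasible sets.

## 2 Connections with the literature

Most sample size bounds for (1) involve a Lipschitz constant and a diameter, both for SAA [14] and for stochastic approximation [10]. In that setting, Carmon, Livni and Yehudayoff [5] bound the sample size of SAA by a dimension term plus the sample complexity of linear losses. Sridharan [16] obtains lower bounds by comparing two Rademacher averages, and we reuse that device. Areces, Duchi and Sommers [2] study stationarity, the other criterion in [18]. We treat only the optimality gap.

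The closest work is that of Feldman [6], who considers convex objectives of bounded range. He shows that SAA can fail at every sample size on a two-dimensional disc. The uniform approximation in Theorem 1 of [18] thus cannot hold with an arbitrary tolerance independent of $L$. He also notes that an algorithm of Rakhlin and Sridharan [12] needs $\tilde O(1/\varepsilon^2)$ samples on a Euclidean ball. Methods for general convex bodies, with polynomial dependence on the dimension, appear in [7].

These results do not identify the rate on a given set. Our theorem does so in model (1), where $c$ is exempt from the range bound, and it loses no logarithmic factor. Under a range bound, affine recourse does not determine the answer. On an $r$-dimensional simplex it gives a gap $O(\sqrt{\log(r+1)/N})$, by Hoeffding's inequality at the vertices, whereas convex recourse gives order $\sqrt{r/N}$.

Our estimator is a form of Breiman's bagging [4]. Its leave-one-out stability was studied by Soloff, Barber and Willett [15]. Stability in a norm does not suffice here, because the recourse can be arbitrarily steep. Our main technical step, Theorem 7, shows that arbitrarily large slack values can be removed at the cost of a constant factor. It uses an entropy theorem of Mendelson and Vershynin [9], hypercontractivity [3] and Marton's coupling [8]. Paying for a data-dependent selection by its mutual information follows Russo and Zou [13]. Using a barrier [11] as a regularizer in §6 follows [1, 12].

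## 3 Averaged SAA Algorithm

The estimator and its analysis have three elements.

- **Subsample problems.** For $S\subseteq\{1,\dots,N\}$, let $x_S$ be the minimizer of least norm over $X$ of
$$c(x)+\frac{2}{N+1}\sum_{i\in S}h(x,\omega_i).\tag{4}$$
- **Averaging.** A single $x_S$ may be a poor decision, as Feldman's example shows. We average the decisions over all subsets.
- **Cuts as slacks.** If $\ell$ is an affine minorant of $h(\cdot,\omega)$ on $X$, then $(M-\ell)/(M-m)$ is a slack. In the analysis, this fact replaces a bound on the subgradient norm.

> **Algorithm 1: Averaged SAA**
>
> 1. Draw independent scenarios $\omega_1,\dots,\omega_N$.
> 2. Compute $x_S$ from (4) for every $S\subseteq\{1,\dots,N\}$.
> 3. Return $\hat x=2^{-N}\sum_Sx_S$.

**Remark.** (i) The algorithm has no tuning parameter and does not use $m$ or $M$. (ii) It solves $2^N$ convex programs. Its role is to show that the lower bounds are sharp.

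## 4 Hard Instances in Two-stage Stochastic Quadratic Programming

Our hard instances have a quadratic first stage and a linear second stage, the class called SQLP in [18]. By shifting and scaling, we take $m=0$ and $M=1$ here and in all proofs. For a slack $s$, write $\bar s=\min\{s,1\}$.

Fix slacks $s_1,\dots,s_j$, a point $v$, a matrix $Q\succ0$ and $\alpha\in(0,1]$. The unknown parameter is $\theta\in\{-1,1\}^j$. A scenario consists of a uniform index $i\in\{1,\dots,j\}$ and a demand $\chi\in\{0,1\}$, with $\mathbb P(\chi=1\mid i)=(1+\alpha\theta_i)/2$. Set
$$c(x)=\frac12(x-v)^TQ(x-v)+\frac1{2j}\sum_{i=1}^js_i(x),$$
$$h(x,\omega)=\min\{y_1:\ y_1-y_2=\chi-s_i(x),\ y\ge0\}.$$
This has the form (2), with $D=(1,-1)$ and random $\xi$ and $C$. If a continuous $\omega$ is wanted, the finitely many scenarios can be represented by disjoint intervals.

On $X$ we have $h=\chi(1-\bar s_i)\in[0,1]$. Up to a term independent of $x$, the objective is
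$$f_\theta(x)=\frac12(x-v)^TQ(x-v)+\frac1{2j}\sum_{i=1}^j\big[(s_i(x)-1)_+-\alpha\theta_i\bar s_i(x)\big].\tag{5}$$

## 5 Minimax Properties

An instance on $X$ is required to satisfy two assumptions.

- **A1:** The function $c$ is convex and continuous on $X$, with bounded sublevel sets. The function $h$ is measurable in $\omega$, and each $h(\cdot,\omega)$ is convex and Lipschitz on $X$. No bound on the Lipschitz constant is imposed.
- **A2:** $m\le h(x,\omega)\le M$ for all $x\in X$ and all $\omega$, where $m<M$.

A method knows $X,c,m,M$. It observes the entire functions $h(\cdot,\omega_i)$ for $N$ independent scenarios and returns $\hat x\in X$, possibly using randomization. With $f^*=\min_Xf$, define
$$\mathcal E_N(X)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \frac{\mathbb Ef(\hat x)-f^*}{M-m}.$$

### 5.1 Sample Complexity on Polyhedra

We say that $X$ has a *chain of length $r$* if there are slacks $t_1,\dots,t_r$ and points $v,p_1,\dots,p_r\in X$ such that
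$$t_i(v)=0,\qquad t_i(p_i)=1,\qquad t_i(p_j)=0\quad(i<j).$$

Every polyhedron has a chain of length $r=\dim X-\dim\operatorname{lin}X$, where $\operatorname{lin}X$ is the lineality space. Indeed, take nonempty faces $X=F_0\supsetneq\dots\supsetneq F_r$, and choose $v\in F_r$ and $p_i\in F_{i-1}\setminus F_i$. Let $t_i$ be a suitably scaled slack whose zero set in $X$ is $F_i$.

**Theorem 1.** *Suppose $X$ has a chain of length $r\ge1$. Fix any $Q\succ0$ and $N\ge r$. For every method there is an instance of §4, scaled to the range $[m,M]$ and with first-stage Hessian $Q$, such that*
$$\mathbb P\Big(f(\hat x)-f^*>\frac{M-m}{65}\sqrt{\frac rN}\Big)>\frac14 .$$
*Hence, for $\varepsilon\le(M-m)/65$, guaranteeing a gap of at most $\varepsilon$ with probability $3/4$ requires $N\ge r(M-m)^2/(65\varepsilon)^2$.*

*Proof.* For $0<\zeta\le1/2$ and $u\in\{0,1\}^r$, put
$$s_i=\zeta^{-(r+1-i)}t_i,\qquad x_u=v+\sum_{j=1}^ru_j\zeta^{r+1-j}(p_j-v).$$
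The coefficients $u_j\zeta^{r+1-j}$ sum to at most one, so $x_u\in X$. As $\zeta\to0$,
$$s_i(x_u)=\sum_{j\le i}u_j\zeta^{i-j}t_i(p_j)=u_i+O(\zeta),\qquad x_u=v+O(\zeta).\tag{6}$$

Use these slacks in §4 with $\alpha=\frac14\sqrt{r/N}$. Draw $\theta$ uniformly and let $u_i=(1+\theta_i)/2$. By (5) and (6),
$$f_\theta(\hat x)-f_\theta(x_u)\ge\frac\alpha2R-O(\zeta),\qquad R=\frac1r\sum_{i=1}^r|\bar s_i(\hat x)-u_i|\in[0,1].$$
The error term does not depend on $\hat x$.

If two parameters differ in one coordinate, the relative entropy between their sample laws is
$$\frac Nr\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac Nr\cdot\frac{2\alpha^2}{1-\alpha}\le\frac16 .$$
By Pinsker's inequality, their total variation distance is below $0.29$. Pair the parameters along coordinate $i$, as in Assouad's lemma. Since $|z|+|z-1|=1$ on $[0,1]$, we get $\mathbb E|\bar s_i(\hat x)-u_i|\ge(1-0.29)/2$.

Thus $\mathbb ER\ge0.355$, and $\mathbb P(R>1/8)\ge(0.355-0.125)/0.875>1/4$. This also holds for some fixed $\theta$. Since $\alpha/16=\sqrt{r/N}/64$, a small enough $\zeta$ proves the first claim. The second follows, because a method using fewer than $r$ scenarios can be viewed as one using $r$. ∎

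### 5.2 Optimal Rate for Every Feasible Set

**Theorem 2.** *There is an absolute constant $C_*$ such that, under A1 and A2, for every nonempty closed convex $X$ and every $N\ge1$,*
$$\frac{\Lambda_N(X)}{C_*N}\le\mathcal E_N(X)\le\frac{C_*\Lambda_N(X)}{N}.$$
*Algorithm 1 attains the upper bound. The lower bound already holds for the instances of §4, with $Q$ a small multiple of the identity.*

If $X$ is affine, all slacks and all recourse functions are constant on $X$, and every term above is zero. We assume from now on that $X$ is not affine. The proof uses the following notation.

- $\Lambda_N=\Lambda_N(X)$ and $\lambda=\Lambda_N/N$. The letters $C,C_0,C_1$ denote positive absolute constants, and $C$ may change between occurrences.
- $W_N$ is a variant of the width in which slack values are unrestricted:
$$W_N=\sup_{s_1,\dots,s_N}\mathbb E\sup_{x\in X}\Big[\sum_{i:\sigma_i=1}\bar s_i(x)-\sum_{i:\sigma_i=-1}s_i(x)\Big].$$
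- A *noisy copy* of $\sigma$ is obtained by multiplying its coordinates by independent signs of mean $1/32$. We write $Tg(\sigma)$ for the conditional mean of $g$ at a noisy copy of $\sigma$.

We also use four published results.

**(F1) Entropy** [9, Theorem 1]. A set $\mathcal F\subseteq[0,1]^j$ *$\tau$-shatters* a set $V$ of coordinates if there are levels $a_i$ with the following property: every choice between $z_i\le a_i$ and $z_i\ge a_i+\tau$, for $i\in V$, is realized by some $z\in\mathcal F$. Let $\operatorname{vc}(\tau)$ be the largest such $|V|$. Let $\mathcal N(t)$ be the covering number of $\mathcal F$ by Euclidean balls of radius $t\sqrt j$. Then $\log\mathcal N(t)\le C\operatorname{vc}(t/C)\log(2/t)$ for $0<t<1$.

**(F2) Dudley's inequality** [17, Theorem 5.22]. For the same $\mathcal F$ and $0<a<1$,
$$\mathbb E\sup_{z\in\mathcal F}\langle\sigma,z\rangle\le C\Big(aj+\sqrt j\int_a^1\sqrt{\log\mathcal N(t)}\,dt\Big).$$

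**(F3) Marton's inequality** [8]. A law on $\{-1,1\}^N$ with relative entropy $\mathcal D$ from the uniform law can be coupled with the uniform law so that the expected Hamming distance is at most $\sqrt{N\mathcal D/2}$.

**(F4) Hypercontractivity** [3]. Under the uniform law, $\|Tg\|_{33}\le\|g\|_{33/32}$. In particular, $\mathbb E(Tg)^{33}\le(\max g)(\mathbb Eg)^{32}$ for $g\ge0$.

**Lemma 3.** *Both $\Lambda_N$ and $W_N$ are nondecreasing in $N$. For integers $K\ge1$ and $1\le j\le N$,*
$$\sqrt{N/8}\le\Lambda_N\le N/2,\qquad \Lambda_{N+1}\le2\Lambda_N,$$
$$\Lambda_{KN}\ge\sqrt{K/2}\,\Lambda_N,\qquad\Lambda_j\le2\sqrt{j/N}\,\Lambda_N .$$

*Proof.* Appending a zero slack gives monotonicity. Each term in (3) is at most $\mathbf 1_{\sigma_i=1}$, so $\Lambda_N\le N/2$. Splitting the sum gives $\Lambda_{N+1}\le\Lambda_N+\Lambda_1\le 2\Lambda_N$.

Repeat each of $N$ slacks $K$ times. The resulting coefficients are independent and symmetric, with mean absolute value at least $\sqrt{K/2}$ by Khintchine's inequality. Jensen's inequality, conditional on their signs, gives $\Lambda_{KN}\ge\sqrt{K/2}\,\Lambda_N$. Applying this to $j$ slacks with $K=\lfloor N/j\rfloor\ge N/(2j)$ gives the last inequality.

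Finally, a proper supporting hyperplane at a relative boundary point gives a slack that takes both values $0$ and $1$ on $X$. Hence $\Lambda_1=1/2$, and $\Lambda_N\ge\sqrt{N/8}$ follows. ∎

**Lemma 4.** *The output of Algorithm 1 satisfies*
$$\mathbb Ef(\hat x)-f^*\le\frac1{\sqrt{N+1}}+\frac{2W_{N+1}}{N+1}.$$

*Proof.* Put $n=N+1$, draw $n$ scenarios, and write $h_i=h(\cdot,\omega_i)$. For $\sigma\in\{-1,1\}^n$, let $x(\sigma)$ be the solution $x_S$ of (4) with $S=\{i:\sigma_i=1\}$. The point
$$\hat x^{(i)}=\mathbb E_\sigma[(1-\sigma_i)x(\sigma)]$$
is the output of Algorithm 1 on the sample without $\omega_i$. Therefore
$$\mathbb Ef(\hat x)=\mathbb E\,\frac1n\sum_{i=1}^n\big[c(\hat x^{(i)})+h_i(\hat x^{(i)})\big].\tag{7}$$

Fix the scenarios and normalize $\min_Xc=0$. Comparing $x(\sigma)$ with a minimizer of $c$ shows that $0\le c(x(\sigma))\le2$. Convexity and $\mathbb E|\sum_i\sigma_i|\le\sqrt n$ then give
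$$\frac1n\sum_ic(\hat x^{(i)})\le\mathbb E_\sigma\Big[\Big(1-\frac1n\sum_i\sigma_i\Big)c(x(\sigma))\Big]\le\mathbb E_\sigma c(x(\sigma))+\frac1{\sqrt n}.$$

By A1, $h_i$ has an affine minorant $1-s_i$ on $X$ that is exact at $\hat x^{(i)}$. By A2, $s_i$ is a slack and $h_i\ge1-\bar s_i$. Hence
$$h_i(\hat x^{(i)})-\mathbb E_\sigma[(1+\sigma_i)h_i(x(\sigma))]\le\mathbb E_\sigma\big[(1+\sigma_i)\bar s_i(x(\sigma))-(1-\sigma_i)s_i(x(\sigma))\big].$$
The slacks do not depend on $\sigma$, so the right sides sum to at most $2W_n$.

Let $x^*$ minimize $f$. Optimality of $x(\sigma)$ gives
$$\mathbb E_\sigma\Big[c(x(\sigma))+\frac1n\sum_i(1+\sigma_i)h_i(x(\sigma))\Big]\le c(x^*)+\frac1n\sum_ih_i(x^*).$$
The right side has mean $f^*$. Substituting these bounds in (7) completes the proof. ∎

It remains to compare $W_N$ with $\Lambda_N$. The next lemma does this up to a logarithm. We will apply it to discard small sets of indices.

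**Lemma 5.** *For any $I\subseteq\{1,\dots,N\}$ and any slacks $s_i$,*
$$\mathbb E\sup_{x\in X}\sum_{i\in I}\sigma_i\bar s_i(x)\le C_0\,\lambda\log^{3/2}(1/\lambda)\sqrt{N|I|}.$$

*Proof.* Suppose $\mathcal F=\{(\bar s_i(x))_{i\in I}:x\in X\}$ $\tau$-shatters a nonempty set $V$, with levels $a_i$. Then $0\le a_i<a_i+\tau\le1$. The same points of $X$ therefore realize every choice between $s_i\le a_i$ and $s_i\ge a_i+\tau$ for the untruncated slacks.

The convex hull of the resulting $2^{|V|}$ slack vectors contains the cube $\prod_{i\in V}[a_i,a_i+\tau]$. Indeed, in any direction, the vector with the matching pattern has an inner product at least as large as that of every point of the cube.

Since $X$ is convex, each point of this cube is the slack vector of a feasible point. Lemma 3 gives
$$\tau|V|/2\le\Lambda_{|V|}\le2\lambda\sqrt{N|V|},$$
so $\operatorname{vc}(\tau)\le16\lambda^2N/\tau^2$. By (F1), $\log\mathcal N(t)\le C\lambda^2Nt^{-2}\log(2/t)$. Now apply (F2) with $a=\lambda\le1/2$. ∎

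**Lemma 6.** *Let $\sigma$ be uniform on $\{-1,1\}^N$ and fix $I\subseteq\{1,\dots,N\}$. Let $U\in[0,1]^I$ and $B\subseteq I$ be random, with arbitrary dependence on $\sigma$, and suppose $\mathbb E|B|\le\lambda^2N$. On an extension of the probability space there are a random set $J\subseteq I\setminus B$ and a uniform sign vector $\sigma'$, independent of $J$, such that*
$$\mathbb E\sum_{i\in I}\sigma_iU_i\le2\,\mathbb E\sum_{i\in J}\sigma'_iU_i+4\lambda N.$$

*Proof.* Form $J$ by keeping each element of $I\setminus B$ according to an independent fair coin. Then
$$\mathbb E\sum_{i\in I}\sigma_iU_i\le2\,\mathbb E\sum_{i\in J}\sigma_iU_i+\lambda^2N.$$

The entropy of $J$ is at most $|I|\log2$, and its conditional entropy given $B$ is $(|I|-\mathbb E|B|)\log2$. By data processing, the mutual information between $\sigma$ and $J$ is at most $\lambda^2N\log2$. This information is the mean relative entropy of the law of $\sigma$ given $J$ from the uniform law.

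Apply (F3) for each value of $J$, and then Jensen's inequality. We obtain $\sigma'$, uniform given $J$, at expected Hamming distance at most $\lambda N\sqrt{(\log2)/2}<0.6\lambda N$ from $\sigma$. Replacing $\sigma$ by $\sigma'$ changes the right side above by at most $2.4\lambda N$. ∎

**Theorem 7.** *$W_N\le C_1\Lambda_N$ for an absolute constant $C_1$.*

*Proof.* Since $W_N\le N$, we may assume that $\lambda$ is below a sufficiently small absolute constant. Put $\eta=\lambda^{1/4}$ and $H=\lambda^{-2}$. By Lemma 5 and Jensen's inequality, a random set $I$ independent of $\sigma$ satisfies
$$\mathbb E\sup_{x\in X}\sum_{i\in I}\sigma_i\bar s_i(x)\le\lambda N\qquad\text{whenever }\mathbb E|I|\le2\lambda^{1/8}N.\tag{8}$$

Fix slacks $s_1,\dots,s_N$ and a map $\sigma\mapsto x(\sigma)\in X$. Define
$$Y_i=s_i(x(\sigma)),\quad U_i=\min\{Y_i,1\},\quad Z_i=\min\{Y_i,H\}-U_i,\quad\gamma_i=\mathbb E\sigma_iU_i .$$
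Index $i$ contributes $\gamma_i-\mathbb E[\mathbf 1_{\sigma_i=-1}(Y_i-1)_+]$ to the expression defining $W_N$. Let $I_0$ be the set of indices with a positive contribution. It suffices to show that $\sum_{i\in I_0}\gamma_i\le839\lambda N$.

*Step 1: for most $i\in I_0$, the excess $Z_i$ has a small mean.* Let $a_i=\mathbb E[\sigma_i\min\{Y_i,H\}]$. For $i\in I_0$,
$$\mathbb EZ_i=\mathbb E\sigma_iZ_i+2\,\mathbb E[\mathbf 1_{\sigma_i=-1}Z_i]\le(a_i-\gamma_i)+2\gamma_i=a_i+\gamma_i.\tag{9}$$

Consider $i\in I_0$ with $a_i>\eta$. Set $g_i(\sigma)=\min\{1,Y_i/H\}$ and $q_i=\mathbb Eg_i$. By (9), $a_i\le Hq_i\le2+a_i\le3a_i/\eta$. Consequently
$$q_i>\lambda^{9/4},\qquad\mathbb E\sigma_ig_i=a_i/H\ge\eta q_i/3 .$$
Divide these indices into $O(\log(1/\lambda))$ dyadic classes, on each of which $q/2<q_i\le q$ for some $q\le1$.

Fix a class and put $K=\lceil\eta q^{-8/9}/96\rceil$. Draw noisy copies $\sigma^1,\dots,\sigma^K$ of $\sigma$, independently given $\sigma$. Let $\tilde x=K^{-1}\sum_lx(\sigma^l)\in X$, and define
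$$G_i=\min\{1,Ks_i(\tilde x)/H\}=\min\Big\{1,\sum_lg_i(\sigma^l)\Big\}.$$

For numbers $z_l\in[0,1]$, the Bonferroni inequalities give
$$0\le\sum_lz_l-\min\Big\{1,\sum_lz_l\Big\}\le\sum_{l<l'}z_lz_{l'} .$$
We also have $\mathbb E[\sigma_ig_i(\sigma^l)]=\frac1{32}\mathbb E[\sigma_ig_i(\sigma)]$. For $l\ne l'$, (F4) gives
$$\mathbb E[g_i(\sigma^l)g_i(\sigma^{l'})]=\|Tg_i\|_2^2\le q_i^{64/33}\le q_i^{17/9}.$$
It follows that
$$\mathbb E\sigma_iG_i\ge Kq_i\Big(\frac\eta{96}-\frac{K-1}2q_i^{8/9}\Big)\ge\frac{Kq_i\eta}{192}\ge\frac{\eta^2q^{1/9}}C\ge\frac{\lambda^{3/4}}C .$$

Apply Lemma 5 to the slacks $Ks_i/H$. It shows that the class has at most $C\lambda^{1/2}\log^3(1/\lambda)N$ elements. Applied to the slacks $s_i$, it gives the same bound on the number of indices with $\gamma_i>\eta$.

Let $I_1=\{i\in I_0:a_i\le\eta,\ \gamma_i\le\eta\}$. For small $\lambda$ we have $|I_0\setminus I_1|\le\eta N$. By (8) and (9),
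$$\sum_{i\in I_0}\gamma_i\le\sum_{i\in I_1}\gamma_i+\lambda N,\qquad\mathbb EZ_i\le2\eta\quad(i\in I_1).\tag{10}$$

*Step 2: remove the values above $H$.* For $i\in I_1$, Markov's inequality gives $\mathbb P(Y_i>H)\le2\eta/(H-1)\le\lambda^2$. Apply Lemma 6 on $I_1$ with $B=\{i\in I_1:Y_i>H\}$, obtaining $J$ and $\sigma'$. Define
$$J_1=\{i\in J:\mathbb E[Z_i\mid J]\le\lambda^{1/8}\}.$$
By (10) and Markov's inequality, $\mathbb E|J\setminus J_1|\le2\lambda^{1/8}N$. The set $J\setminus J_1$ is a function of $J$, so it is independent of $\sigma'$. Combining (8), (10) and Lemma 6,
$$\sum_{i\in I_0}\gamma_i\le7\lambda N+2\,\mathbb E\sum_{i\in J_1}\sigma'_iU_i.\tag{11}$$

In the rest of the proof we condition on $J$. The vector $\sigma'$ remains uniform. For $i\in J_1$ we have $Y_i=U_i+Z_i$, $0\le Z_i\le H$ and $\mathbb EZ_i\le\lambda^{1/8}$.

*Step 3: pass from $U_i$ to $Y_i$.* Modify the signs one at a time, for $i\in J_1$. Condition on all the other current signs, and let $t$ be a median of $Y_i$. Replace the $i$th sign by a fair sign that equals $1$ when $Y_i>t$ and $-1$ when $Y_i<t$, randomizing on a tie.

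Under this conditioning the old sign is also fair. Hence the mean of the new sign times $Y_i$ is
$$\mathbb E|Y_i-t|\ge\mathbb E|U_i-\min\{t,1\}|\ge\mathbb E\sigma'_iU_i .$$
Each replacement keeps the sign vector uniform. It changes neither the random point $x(\sigma)$ nor the other signs. We end with a uniform vector $\sigma^*$ such that
$$\mathbb E\sigma_i^*Y_i\ge\mathbb E\sigma'_iU_i\qquad(i\in J_1).\tag{12}$$

*Step 4: smooth, and remove the values above $2$.* Let $\tilde\sigma$ be a noisy copy of $\sigma^*$, and put $z=\mathbb E[x(\sigma)\mid\tilde\sigma]\in X$. Since $s_i$ is affine,
$$\mathbb E[\tilde\sigma_is_i(z)]=\tfrac1{32}\mathbb E\sigma_i^*Y_i.\tag{13}$$

For $i\in J_1$, write $\psi_i(\sigma^*)=\mathbb E[Z_i\mid\sigma^*]$. Then $s_i(z)\le1+T\psi_i(\tilde\sigma)$, and (F4) gives
$$\mathbb E(T\psi_i)^{33}\le H(\lambda^{1/8})^{32}=\lambda^2 .$$
Therefore both $\mathbb P(s_i(z)>2)$ and $\mathbb E(s_i(z)-2)_+$ are at most $\lambda^2$.

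Apply Lemma 6 on $J_1$, with signs $\tilde\sigma$, values $\min\{1,s_i(z)/2\}$ and $B=\{i\in J_1:s_i(z)>2\}$. It produces an index set on which $s_i(z)/2\le1$, together with uniform signs independent of that set. Given the set, definition (3) bounds the resulting expected sum by $\Lambda_N$. Hence
$$\mathbb E\sum_{i\in J_1}\tilde\sigma_is_i(z)\le2(2\Lambda_N+4\lambda N)+\lambda^2N\le13\lambda N .$$

By (12) and (13), $\mathbb E\sum_{i\in J_1}\sigma_i'U_i\le416\lambda N$ for every value of $J$. Substituting in (11) gives the bound $839\lambda N$. ∎

*Proof of Theorem 2.* The upper bound follows from Lemma 4, Theorem 7 and Lemma 3.

For the lower bound, fix an integer $K$ with $\sqrt{K/2}\ge C_1+3$, and put $j=KN$. By (3), there are slacks $s_1,\dots,s_j$ and points $x_\theta\in X$, for $\theta\in\{-1,1\}^j$, such that $s_i(x_\theta)\le1$ for all $i$ and
$$\mathbb E_\theta\sum_i\theta_is_i(x_\theta)\ge\Lambda_j-\Lambda_N$$
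for uniform $\theta$. Use these slacks in §4 with $\alpha=1$. Choose $Q$ so small that the quadratic term is at most $\Lambda_N/(2j)$ at each of the finitely many points $x_\theta$. With $f_\theta$ as in (5),
$$\mathbb Ef_\theta(x_\theta)\le-\frac{\Lambda_j-2\Lambda_N}{2j}.$$

Now take any method. Condition on its internal randomness and on the sampled indices, which form a set $S$ with $|S|\le N$. The output depends on $\theta$ only through $\theta_S$, so $\mathbb E[\theta_i\bar s_i(\hat x)]=0$ for $i\notin S$. Dropping nonnegative terms from (5) gives
$$\mathbb Ef_\theta(\hat x)\ge-\frac1{2j}\mathbb E\sup_{x\in X}\sum_{i\in S}\big[\theta_i\bar s_i(x)-(s_i(x)-1)_+\big]\ge-\frac{W_N}{2j}.$$

For some $\theta$, the expected gap is therefore at least $(\Lambda_j-2\Lambda_N-W_N)/(2j)$. By Lemma 3 and Theorem 7, this is at least $\Lambda_N/(2KN)$. ∎

## 6 Rates for Specific Feasible Sets

**Theorem 8.** *Under A1 and A2, $\mathcal E_N(X)\asymp\min\{1,\sqrt{r/N}\}$ for all $N\ge1$, with absolute constants, in each of the following cases.*

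*(a) $X$ is a polyhedron, and $r=\dim X-\dim\operatorname{lin}X$.*

*(b) $X=\{x:\|x-v\|_2\le\delta,\ Ax=b,\ x_1,\dots,x_k\ge0\}$, and $r=k+1$. Here $k\ge0$, $\delta>0$, $\ker A\ne\{0\}$, $Av=b$ and $v_1=\dots=v_k=0$. The first $k$ coordinate functions are assumed linearly independent on $\ker A$.*

*(c) $X$ is the unit $\ell_p$ ball with $1\le p\le2$, and $r=\min\{n_1,1/(p-1)\}$.*

*(d) $X$ is the set of positive semidefinite $n\times n$ matrices of trace one, $n\ge2$, and $r=n$.*

The upper bounds in (b)–(d) use two properties of a barrier. We write $\operatorname{ri}X$ for the relative interior.

**Lemma 9.** *Let $\Phi$ be convex and differentiable on $\operatorname{ri}X$, and let $\nu>0$. Suppose that:*

*(i) $\langle\nabla\Phi(x),z-x\rangle\le\nu$ for all $x,z\in\operatorname{ri}X$;*

*(ii) on every line with direction $u$, almost every point $w\in\operatorname{ri}X$ satisfies $w\pm au\in X$ whenever $a^2\Phi''(w)[u,u]<1$.*

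*Then $\Lambda_N\le2\sqrt{\nu N}$.*

*Proof.* Move finitely many near-maximizers in (3) slightly into $\operatorname{ri}X$, and rescale the slacks by a factor close to one. It then suffices to bound the expected maximum over a polytope $P\subseteq\operatorname{ri}X$ on which all $s_i\le1$.

Since $s_i\ge0$ on $X$, (ii) gives $\Phi''(w)[u,u]\ge\langle\nabla s_i,u\rangle^2$ almost everywhere on each segment in $P$. Integrating,
$$\langle\nabla\Phi(x)-\nabla\Phi(z),x-z\rangle\ge(s_i(x)-s_i(z))^2\qquad(x,z\in P).$$

Let $x(\sigma)$ maximize $\sum_i\sigma_is_i-\mu\Phi$ over $P$, where $\mu>0$. Flip the $i$th sign, and let $\Delta$ be the change in $s_i(x(\sigma))$. Adding the two first-order optimality conditions gives $\mu\Delta^2\le2|\Delta|$. Thus $\mathbb E[\sigma_is_i(x(\sigma))]\le1/\mu$.

Optimality and (i) also give $\max_P\sum_i\sigma_is_i\le\sum_i\sigma_is_i(x(\sigma))+\mu\nu$. Take expectations and set $\mu=\sqrt{N/\nu}$. ∎

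*Proof of Theorem 8.* By Theorem 2, it suffices to show that $\Lambda_N\asymp\sqrt{N\min\{r,N\}}$. Recall that $\Lambda_N\le N/2$.

*Two general bounds.* Slacks are constant along $\operatorname{lin}X$. The vectors $(s_i(x))_{i\le N}$ therefore lie in an affine subspace of dimension at most $r_0=\dim X-\dim\operatorname{lin}X$. Those in $[0,1]^N$ are within $\sqrt N/2$ of the projection of the cube's center onto that subspace. The projection of $\sigma$ onto its direction space has mean norm at most $\sqrt{r_0}$. Hence
$$\Lambda_N\le\tfrac12\sqrt{r_0N}.\tag{14}$$

If $X$ has a chain of length $r_1$, then rescaling the slacks in (6) and letting $\zeta\to0$ gives $\Lambda_j=j/2$ for $j\le r_1$. By Lemma 3,
$$\Lambda_N\ge\tfrac14\sqrt{N\min\{r_1,N\}}.\tag{15}$$
These bounds prove (a), and (c) for $p=1$.

*Case (c), upper bound.* Let $1<p\le2$, $g(x)=1-\|x\|_p^p$ and $\Phi=-\frac4{p-1}\log g$. Concavity of $g$ gives (i) with $\nu=4/(p-1)$.

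For (ii), exclude the finitely many points of the line at which $w_i=0$ for some $i$ with $u_i\ne0$. Summing over the indices with $u_i\ne0$, put
$$a_1=\frac p{g(w)}\sum_i|w_i|^{p-2}w_iu_i,\qquad a_2=\frac p{g(w)}\sum_i|w_i|^{p-2}u_i^2 .$$
Then $\Phi''(w)[u,u]=4a_1^2/(p-1)+4a_2$. If this is below one, then $|a_1|<1/2$ and $a_2<1/4$. Concavity of $t\mapsto t^{p/2}$ gives
$$\|w\pm u\|_p^p\le\|w\|_p^p+g(w)(\pm a_1+a_2/2)<1.$$
Thus (ii) holds, and Lemma 9 together with (14) gives the upper bound.

*Case (c), lower bound.* For $n_1=1$, use Lemma 3. Otherwise let $p'=p/(p-1)$ and $j=\lfloor\min\{n_1/2,p',N\}\rfloor$. We use $2j$ coordinates, labeled $(i,0)$ and $(i,1)$ for $1\le i\le j$.

For $u\in\{0,1\}^j$, let $x_u$ equal $j^{-1/p}$ on the coordinates $(i,u_i)$ and zero elsewhere. Let $\pi_i$ equal $(2j)^{-1/p'}$ on all labeled coordinates except $(i,1)$, and zero elsewhere. Then $\|x_u\|_p=1$ and $\|\pi_i\|_{p'}\le1$. Hence $s_i(x)=\frac j2(1-\pi_i^Tx)$ is a slack, and
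$$s_i(x_u)=\tfrac j2(1-2^{-1/p'})+\tfrac12\,2^{-1/p'}u_i\le1 .$$
Changing $u_i$ changes this value by at least $1/4$, so $\Lambda_j\ge j/8$. Lemma 3 gives $\Lambda_N\ge\sqrt{jN}/16$.

*Case (b).* On $\{x:Ax=b\}$, take
$$\Phi(x)=-4\log(1-\|x-v\|_2^2/\delta^2)-\sum_{i\le k}\log x_i.$$
Each term satisfies (ii) for its own constraint, so the sum satisfies (ii) for $X$. Condition (i) holds with $\nu=k+4$.

For the lower bound, independence gives feasible points $p_1,\dots,p_k$ near $v$ such that, among the first $k$ coordinates of $p_i$, only the $i$th is nonzero. Multiples of these coordinate functions complete a chain of length $k$. Apply (15), or Lemma 3 if $k=0$.

*Case (d).* The function $-\log\det$ satisfies (i) with $\nu=n$. It satisfies (ii) because $\|w^{-1/2}uw^{-1/2}\|_F<1$ implies $w\pm u\succeq0$. A chain of length $n-1$ is given by $t_i(x)=x_{ii}$, $p_i=e_ie_i^T$ and $v=e_ne_n^T$. ∎

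**Remarks.** (i) To obtain failure probability $\beta$, run Algorithm 1 on $O(\log(2/\beta))$ independent samples and keep the output that performs best on a fresh sample. By the inequalities of Markov and Hoeffding, case (b) then uses $O\big((k+1)(M-m)^2\varepsilon^{-2}\log(2/\beta)\big)$ scenarios for a gap $\varepsilon\le M-m$. For $k=0$ and $\varepsilon=\kappa\delta^2$, this is the order of the count in Theorem 1 of [18]. It now yields a near-optimal point of the trust region, with no condition linking $\kappa$ to $L$.

(ii) The slack width is not determined by the best self-concordance parameter. A $\nu$-self-concordant barrier rounds a convex body to within a factor $O(\nu)$ [11]. For the $\ell_p$ ball with fixed $1<p<2$, this forces $\nu=\Omega(n_1^{1/p-1/2})$, whereas the rate in (c) is free of the dimension.

(iii) The lower bounds use the freedom in $c$ and $L$. They need not persist if $c$ must also have range at most $M-m$, or if $L$ is bounded. On the simplex $\{x\in\mathbb R^r_+:\sum_ix_i\le r\}$, however, a large cost is not needed. The proof of Theorem 1 applies with $s_i=x_i$, $x_u=u$ and a small $Q$, and then $c$ has range below one.

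## 7 Conclusion

With a known convex first-stage cost and only a range bound on the convex recourse, the slack width determines the minimax expected gap on every closed convex set, up to absolute constants. On a Euclidean trust region under equality constraints, the Hoeffding count used by SCS has the right order for finding a near-optimal decision. Each independent active bound adds the same order of scenarios again, and on a pointed polyhedron the count is multiplied by the dimension. We leave open whether an efficient algorithm attains the rate on every set, and what the rate is when the first-stage cost is also bounded.
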